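# The Exact Depth of Universal Approximation in Diagonal plus Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal plus low-rank (DLoR) network has weight matrices $\alpha I+UV^T$ with $\operatorname{rank}(UV^T)\le r$. Chen, Li, Kim and Lavaei proved that such networks approximate every continuous map from $\mathbb R^n$ to $\mathbb R^m$ on compact sets when the depth is unbounded. We determine how much depth is needed. For every continuous non-polynomial activation definable in an o-minimal structure, including ReLU, sigmoid, tanh, GELU and SiLU, DLoR networks of depth $L$ and arbitrary width are universal if and only if
$$L\ge\lceil n/r\rceil+\lceil m/r\rceil .$$
Below this threshold they are nowhere dense, even in $L^1$. For arbitrary continuous activations, uniform approximation still requires depth at least $(n-2)/(4r)$. We also characterize the depth needed to approximate a given linear layer, and determine the best error at each depth up to a width-independent constant. The previously known cost $\lceil\kappa(W)/r\rceil$, which is exact for invertible ReLU layers at width $n$, can be far from optimal for other activations or with one extra neuron.

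## 1 Introduction

Low-rank weights make a layer cheap to store and apply, but they discard most input directions. Adding a multiple of the identity keeps these directions at the price of one parameter. Chen et al. (2026) showed that the resulting DLoR networks are universal at width $n+m+2$ and arbitrary depth (their Theorem 3). Their method replaces each dense layer of width $N$ by $\lceil N/r\rceil$ DLoR stages (their Theorems 2 and 5). The resulting depth depends on the target and the accuracy, whether the dense network is deep and narrow or shallow and wide.

Dense networks are already universal with two affine stages. What is the corresponding number under a rank constraint?

The difficult direction is the lower bound. A DLoR matrix can be invertible, so the network need not lose any input direction. Counting ranks in the Jacobian obstructs exact representation, but uniform convergence of networks of growing width does not control their Jacobians.

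We treat each stage as a round of communication in which the neurons share $r$ real numbers. Once these messages are fixed, the neurons that received no input contribute only constants, however many of them there are. The sets of inputs with common messages therefore have complexity bounded independently of the width. Our contributions are as follows.

- **The Exact Depth of Universality:** For all tame non-polynomial activations, the minimal depth is $\lceil n/r\rceil+\lceil m/r\rceil$, both uniformly and in $L^p$. We also allow different ranks in different stages (Theorem 4).
- **Bounds for General Activations:** Depth $(n-2)/(4r)$ is necessary for every continuous activation (Theorem 2). Our construction needs one point with nonzero derivative, and interpolates between minimal depth and width $n+m+1$ (Theorem 3).
- **The Exact Cost of a Layer:** For every nonconstant tame activation, we identify the linear maps that can be approximated at a given depth (Theorem 5). For the usual smooth activations, the answer is a rank formula (Theorem 6).

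## 2 Related Work

**Universal Approximation and Minimal Width.** Shallow networks are universal for every continuous non-polynomial activation (Leshno et al., 1993). Kidger and Lyons (2020) proved universality at bounded width by carrying registers through a nearly linear part of the activation. Hwang (2025) and Chu and Weinkove (2026) study the minimal width by topological methods. Residual networks with one neuron per block, which are close relatives of rank-one DLoR networks, are treated by Lin and Jegelka (2018) and Zhou et al. (2026). These bounded-width results all leave the depth unrestricted.

**Structured Factorizations.** Liu et al. (2024) factor dense weights into structured matrices and linearize the activation between factors. The closest work to ours is Chen et al. (2026). Their Theorem B simulates $W$ in $\lceil\kappa(W)/r\rceil$ stages, where $\kappa(W)=\min_{\gamma\ne0}\operatorname{rank}(W-\gamma I)$. Their lower bound for approximation assumes ReLU, invertible $W$, and width equal to the input dimension. For other activations, their lower bounds concern exact representation at that width. Our upper bound for universality combines their factorization and shear ideas with the Kidger–Lyons registers; the main new work is in the lower bounds. Section 6 uses the failure of low-rank plus sparse sets to be closed, a phenomenon studied by Tanner et al. (2019).

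**Communication and Tame Geometry.** Lower bounds on real-valued communication go back to Abelson (1980), who considered exact computation with smooth messages. Vardi et al. (2021) use communication complexity to bound network size. Krieg et al. (2024) recover a vector in $\mathbb R^n$ to any precision from $O(\log n)$ adaptive continuous measurements, so dimension counting for adaptive schemes needs justification. We justify it through o-minimality, which Kratsios et al. (2026) apply to the sample complexity of fixed architectures. We construct hard targets by counting patterns, in the tradition of Warren (1968).

## 3 Theoretical Limits of Bounded-Depth Architectures

A *rank profile* is a list $\mathbf r=(r_1,\dots,r_L)$ of positive integers. A DLoR network with this profile and width $N\ge\max(n,m)$ computes
$$z_0=(x,0),\qquad z_l=\rho(M_lz_{l-1}+b_l)\quad(l<L),\qquad z_L=M_Lz_{L-1}+b_L,$$
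where $M_l=\alpha_lI_N+U_lV_l^T$ and $U_l,V_l\in\mathbb R^{N\times r_l}$. Its output $F(x)$ consists of the first $m$ coordinates of $z_L$, and its depth is $L$. This is the deep architecture of Chen et al. (2026).

Let $\mathcal N(\mathbf r)$ be the set of these maps over all widths. We call it *universal* if it is dense in $C(\mathcal K,\mathbb R^m)$ for every compact $\mathcal K\subset\mathbb R^n$. Activations are continuous throughout. Appendix B contains the proofs for this section.

**Definition 1 (Split Profile).** The profile $\mathbf r$ *splits* if there is an index $a$ with
$$r_1+\dots+r_a\ge n,\qquad r_{a+1}+\dots+r_L\ge m .$$

**Definition 2 (Tame Activation).** The activation $\rho$ is *tame* if it is definable in an o-minimal expansion of the real field.

Functions built in finitely many steps from arithmetic, comparisons, $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ are definable in one such structure (Speissegger, 1999). This covers ReLU, leaky ReLU, ELU, softplus, sigmoid, tanh, GELU, SiLU and Mish.

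### 3.1 Low-Rank Updates as Messages

The *message* of stage $l$ is $t_l(x)=V_l^Tz_{l-1}\in\mathbb R^{r_l}$. Let a bar denote restriction to the first $\max(n,m)$ rows, and put $\omega=(\alpha_l,\bar U_l,\bar V_l,\bar b_l)_{l\le L}$. The dimension of $\omega$ does not depend on $N$. Treating $t_1,\dots,t_L$ as free variables, define
$$\zeta_0=\bar z_0,\qquad \zeta_l(x,t_{\le l})=\rho(\alpha_l\zeta_{l-1}+\bar U_lt_l+\bar b_l),\tag{1}$$
with $\rho$ omitted when $l=L$. The $i$-th coordinate of $\zeta_l$ involves no input coordinate other than $x_i$.

**Lemma 1 (Message Form).** *For every network there are functions $g_l$ such that*
$$\bar z_l=\zeta_l(x,t_{\le l}(x)),\qquad t_l(x)=\bar V_l^T\zeta_{l-1}(x,t_{<l}(x))+g_l(t_{<l}(x)).\tag{2}$$

The width enters only through the functions $g_l$, and these see only earlier messages.

### 3.2 Lower Bounds at Every Width

**Theorem 1 (Necessity of Splitting).** *Let $\rho$ be tame, and suppose $\mathbf r$ does not split. For every polynomial map $P:\mathbb R^n\to\mathbb R^m$ and every $\epsilon>0$, there is $f\in C([0,1]^n,\mathbb R^m)$ with*
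$$\sup_x\|f(x)-P(x)\|_\infty\le\epsilon,\qquad \inf_{F\in\mathcal N(\mathbf r)}\|F-f\|_{L^1}>0 .$$
*Hence $\mathcal N(\mathbf r)$ is nowhere dense in $C([0,1]^n,\mathbb R^m)$ and in $L^p([0,1]^n,\mathbb R^m)$ for $1\le p<\infty$.*

The proof finds an input curve on which the first messages, of total dimension less than $n$, are constant. At each point of that curve, the remaining messages confine the output to a set of dimension less than $m$. These curves and sets lie in one finite-parameter family, and a random target disagrees with every member of it.

Without tameness, a topological argument still gives the correct order in $n$.

**Theorem 2 (Arbitrary Activations).** *Let $\rho$ be continuous, let $d=\lfloor(n-1)/2\rfloor$, and suppose $r_1+\dots+r_L<(n-2)/4$. Then the first coordinate of every $F\in\mathcal N(\mathbf r)$ satisfies*
$$\sup_{x\in[-1,1]^n}\Bigl|F_1(x)-\sum_{i=1}^dx_{1+i}\,x_{1+d+i}\Bigr|\ge1 .$$

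## 4 Exchanging Width and Depth

Our constructions use the following weak condition, which every nonconstant tame activation satisfies. Their proofs are in Appendix C.

**Assumption 1.** The activation $\rho$ is differentiable at some $c_0$, and $\rho'(c_0)\ne0$.

Let $\mathcal S$ be the set of values of $\rho'$ at points of differentiability. A *slope matrix* is a diagonal matrix with diagonal entries in $\mathcal S$. At a fixed width, let $\mathcal B(\mathbf r)$ be the closure, under locally uniform convergence, of the maps $z_0\mapsto z_L$ on $\mathbb R^N$ with profile $\mathbf r$.

**Lemma 2 (Linear Blocks).** *Let $E_1,\dots,E_{L-1}$ be slope matrices. The map $z\mapsto Tz+b$ belongs to $\mathcal B(\mathbf r)$ in each of the following cases.*

*(a) $T=M_LE_{L-1}M_{L-1}\cdots E_1M_1$, where the $M_l$ are DLoR matrices with profile $\mathbf r$.*

*(b) $T=\beta E_{L-1}\cdots E_1+R$, where the $E_l$ are invertible, $\beta\in\mathbb R$, and $\operatorname{rank}R\le r_1+\dots+r_L$.*

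**Theorem 3 (Width–Depth Exchange).** *Suppose Assumption 1 holds and $\mathbf r$ splits. Let $f(x)=C\rho(Ax+b)+d$ be a shallow network with $H$ hidden units, and let $k\ge1$. On every compact set, $f$ is a uniform limit of DLoR networks of width $n+m+\lceil H/k\rceil$ whose profile consists of $k$ copies of $\mathbf r$.*

For non-polynomial activations, the choice $k=H$ recovers the deep universality theorem of Chen et al. (2026), with width $n+m+1$. The choice $k=1$ gives a depth independent of the target and the accuracy.

## 5 Universal Approximation at Minimal Depth

Combining the preceding sections gives our main result. Appendix D contains the deduction.

**Theorem 4 (Exact Depth of Universality).** *Let $\rho$ be tame and not a polynomial. The following are equivalent.*

1. *The profile $\mathbf r$ splits.*
2. *The class $\mathcal N(\mathbf r)$ is universal.*
3. *The closure of $\mathcal N(\mathbf r)$ has an interior point in $C([0,1]^n,\mathbb R^m)$ or in some $L^p([0,1]^n,\mathbb R^m)$ with $1\le p<\infty$.*

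*In particular, with update rank at most $r$ in every stage, the minimal depth for universality is*
$$\lceil n/r\rceil+\lceil m/r\rceil .$$

Polynomial activations must be excluded, since at fixed depth they produce polynomials of bounded degree.

**Remark 1 (Placement of Rank).** Total rank $n+m$ is necessary but not sufficient. For $n,m\ge2$, the profile $(n-1,R,m-1)$ fails for every $R$, while $n+m$ stages of rank one succeed. Replacing each $\alpha_lI$ by an arbitrary diagonal matrix does not change the criterion: in the lower bound, one adds its first $\max(n,m)$ entries to $\omega$.

**Remark 2 (Activations That Are Not Tame).** For every non-polynomial $\rho$ satisfying Assumption 1, Theorems 2 and 3 place the minimal depth between $(n-2)/(4r)$ and $\lceil n/r\rceil+\lceil m/r\rceil$. It therefore has order $\lceil n/r\rceil$ whenever $m\le n$.

The exact formula can fail, even for smooth $\rho$. Following the idea of Maiorov and Pinkus (1999), choose a smooth $\rho$ with $\rho(2j+\xi)=p_j(\xi)$ for $\xi\in[0,1]$, where $(p_j)$ enumerates the rational polynomials. For $n=1$, one rank-one stage sends a rescaled input to $m$ neurons, and their biases select any $m$ of these polynomials. Depth two then suffices for every $m$.

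## 6 The Exact Cost of a Linear Layer

We now take $m=n$, a constant rank $r<n$, and a target matrix $W\in\mathbb R^{n\times n}$. A target bias can be absorbed into the last stage. Define
$$e_L(W)=\inf_F\ \sup_{x\in[0,1]^n}\|F(x)-Wx\|_2,$$
where $F$ ranges over networks of depth $L$ and all widths. Let $\mathcal J_L$ be the set of upper left $n\times n$ blocks of the products in Lemma 2(a), taken at width $n+(L-1)r$. Matrix distances use the spectral norm. The proofs are in Appendix E.

**Theorem 5 (Best Error at Every Depth).** *Let $\rho$ be tame and nonconstant. There is $c=c(\rho,n,r,L)>0$ such that, for all $W$,*
$$c\operatorname{dist}(W,\mathcal J_L)\le e_L(W)\le\sqrt n\operatorname{dist}(W,\mathcal J_L).$$
*The upper bound holds already at width $n+(L-1)r$. In particular, $e_L(W)=0$ exactly when $W\in\overline{\mathcal J_L}$.*

Thus further width and nonlinear use of the activation gain at most a constant factor. We do not estimate $c$.

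For many activations the closure has an explicit description. Put
$$\mu(W)=\min\{\operatorname{rank}(AW-B):\ A,B\text{ diagonal},\ A^2+B^2=I\}.$$
Define $\mu_+(W)$ by adding the constraint that $AB\succeq0$ or $AB\preceq0$. Taking scalar $A$ and $B$ shows that $\mu\le\mu_+\le\kappa$.

**Theorem 6 (Rank Formula).** *Let $\rho$ be tame and nonconstant. If $e_L(W)=0$, then $\mu(W)\le Lr$; if $\rho$ is also monotone, then $\mu_+(W)\le Lr$.*

*Suppose further that $W$ is not itself a DLoR matrix of update rank at most $r$. The least $L$ with $e_L(W)=0$ is given as follows, and is achieved at width $n$.*

*(a) It is $\max\{2,\lceil\mu(W)/r\rceil\}$ if $\mathcal S$ contains a neighborhood of zero, as for GELU, SiLU and Mish.*

*(b) It is $\max\{2,\lceil\mu_+(W)/r\rceil\}$ if $\rho$ is nondecreasing and $\mathcal S$ contains an interval $(0,s)$, as for sigmoid, tanh, softplus and ELU.*

If $\rho$ is strictly increasing, (b) also gives the depth needed for $\rho(Wx+b)$ with a final activation, because $\rho^{-1}$ is continuous on the open interval $\rho(\mathbb R)$.

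**Proposition 1 (Comparison with $\kappa$).**

*(a) A diagonal matrix with distinct positive entries has $\kappa=n-1$ and $\mu_+=0$.*

*(b) For even $n$, the cyclic shift has $\kappa=n-1$ and $\mu=\mu_+=n/2$. It is also a locally uniform limit of rank-one ReLU networks of width $n+1$ and depth $n/2+1$.*

*(c) The maximum of $\mu_+(W)$ is $n-1$, attained by $W_{ij}=\operatorname{sign}(j-i)$.*

At width $n$, rank-one ReLU networks need $n-1$ stages for the cyclic shift (Chen et al., 2026, Theorem B). By (b), one extra neuron nearly halves this depth. By (c), the worst-case lower bound $\lceil(n-1)/r\rceil$ holds for approximation at every width and for every nonconstant monotone tame activation.

## 7 Conclusion

For tame non-polynomial activations, DLoR networks are universal exactly when their stages divide into an initial group of total rank at least $n$ and a final group of total rank at least $m$. The same message representation determines the depth of a linear layer, which depends on the slopes that the activation offers. We have not determined the optimal width at the minimal depth, or the best constant in Theorem 2.

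## Appendix A: Background

Fix an o-minimal expansion of the real field in which $\rho$ is definable, with real parameters allowed. A *definable family* is the collection of fibers of one definable set over a finite-dimensional parameter. Maps are identified with their graphs. First-order formulas in definable objects produce definable objects; this includes compositions, derivatives and sets of smooth points.

We use the following facts from van den Dries (1998, Chapters 3–7).

- **(O1) Uniform finiteness.** In a definable family of subsets of $\mathbb R$, every member is a union of at most $B$ points and intervals, for some fixed $B$.
- **(O2) Regularity and dimension.** Definable sets are Borel. A definable map is $C^2$ near almost every point of its domain, with finitely many exceptions in dimension one. If $q<m$, the image of a definable map $\mathbb R^q\to\mathbb R^m$ has measure zero.
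- **(O3) Choice.** A definable family of nonempty sets has a definable selection.
- **(O4) Polynomial growth.** For each definable family there is $C$ such that its members have at most $C|X|^C$ distinct intersections with any nonempty finite set $X$.

We record two standard consequences.

**Lemma 3 (Cubes and Derivatives).**

*(a) Given a definable family of subsets of $[0,1]^d$ and $v>0$, there is $\delta>0$ such that each member of volume at least $v$ contains a closed axis-parallel cube of side $\delta$.*

*(b) Given a definable family of bounded functions $g:A\to\mathbb R$ with $A\subset[0,1]^d$, there is $C$ such that $\int_A|\partial_jg|\le C\sup|g|$ for every member and every $j$.*

*Proof.* (a) For a member $A_0$, define $A_j=\{x:x+[0,\delta]e_j\subset A_{j-1}\}$ for $1\le j\le d$. Treat $\delta$ as another parameter. By (O1), every axis-parallel line meets each $A_j$ in at most $B$ points and intervals, with $B$ independent of $\delta$. Fubini's theorem gives $\operatorname{vol}A_j\ge\operatorname{vol}A_{j-1}-B\delta$. For $\delta=v/(2dB)$, the set $A_d$ contains a point $x$, and $x+[0,\delta]^d\subset A_0$.

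(b) Consider the open set where $g$ is locally $C^1$ and $\partial_jg\ne0$. It meets each line parallel to $e_j$ in at most $B$ intervals. On each interval $g$ is monotone, so the integral of $|\partial_jg|$ there is at most $2\sup|g|$. Apply (O2) and Fubini's theorem. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 1

The preactivation of neuron $i$ at stage $l$ is $\alpha_lz_{l-1,i}+(U_lt_l+b_l)_i$. This proves the first identity by induction. A neuron with $i>\max(n,m)$ starts at zero, so its state after stage $l-1$ is a function of $t_{<l}$ alone. Let $g_l$ be the total contribution of these neurons to $V_l^Tz_{l-1}$. ∎

### B.2 A Slicing Lemma

The next lemma finds a piece of a level set that has definite size and mostly avoids a given small set. The small set need not be definable.

**Lemma 4 (Uniform Slicing).** *Let $d\ge2$, and let $\mathcal F$ be a definable family of functions $[0,1]^d\to\mathbb R$. There are $c>0$ and a definable family $\mathcal H$ of continuous maps $H:[0,1]^{d-1}\to[0,1]^d$, all satisfying*
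$$\|H(y)-H(y')\|_\infty\ge c\|y-y'\|_\infty,$$
*with the following property. For every $\phi\in\mathcal F$ and every Borel set $\Omega\subset[0,1]^d$, some $H\in\mathcal H$ makes $\phi\circ H$ constant and satisfies*
$$\operatorname{vol}H^{-1}(\Omega)\le c^{-1}\operatorname{vol}\Omega .$$

*Proof.* All constants below depend only on $\mathcal F$.

*Step 1: a controlled cube.* The open set where $\phi$ is locally $C^2$ has full measure. Cover it by its subsets
$$O_0=\{\nabla\phi=0\},\qquad O_j=\{2|\partial_j\phi|>\|\nabla\phi\|_\infty\}\quad(1\le j\le d).$$
One of them has volume at least $1/(d+1)$. If it is $O_0$, Lemma 3(a) gives a cube $Q$ of side $\delta$ on which $\phi$ is constant.

Otherwise, permute coordinates so that it is $O_d$. On this open set, the functions $u_i=-\partial_i\phi/\partial_d\phi$, for $i<d$, are $C^1$ and bounded by $2$. By Lemma 3(b) and Markov's inequality, there is a constant $\Lambda$ such that $\sum_{i<d}|\partial_du_i|\le\Lambda$ on a definable subset of $O_d$ of volume at least $1/(2d+2)$. Lemma 3(a) gives a cube $Q$ of side $\delta$ in that subset. We use the same $\delta$ in both cases.

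*Step 2: level graphs.* Translate the center of $Q$ to the origin, and put $\lambda=\delta/(4d)$. Let $w\in[0,\lambda]^{d-1}$ and $\tau\in[0,\lambda]$. In the constant case, set $h(w,\tau)=\tau$. In the other case, solve
$$\xi'(s)=\sum_{i<d}w_iu_i(sw,\xi(s)),\qquad\xi(0)=\tau .$$
For $s\le1$ we have $|\xi(s)|\le(2d-1)\lambda<\delta/2$. The solution therefore stays in $Q$ and exists up to time one. Set $h(w,\tau)=\xi(1)$. Since $\phi$ is constant along $(sw,\xi(s))$,
$$\phi(w,h(w,\tau))=\phi(0,\tau).\tag{3}$$
On $Q$, the function $\phi$ is strictly monotone in its last variable. Hence (3) determines $h$, and $h$ is $C^1$. Differentiating the differential equation in its initial value gives
$$\partial_\tau h=\exp\Bigl(\int_0^1\sum_{i<d}w_i\,\partial_du_i(sw,\xi(s))\,ds\Bigr)\ge e^{-\Lambda}.$$

*Step 3: averaging.* Define $H_\tau(y)=(\lambda y,h(\lambda y,\tau))$. In both cases $\phi\circ H_\tau$ is constant, and a change of variables gives
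$$\int_0^\lambda\operatorname{vol}H_\tau^{-1}(\Omega)\,d\tau\le\lambda^{1-d}e^\Lambda\operatorname{vol}\Omega .$$
Some $\tau$ therefore gives the volume bound with $c=\lambda^de^{-\Lambda}$. The distance bound follows from the first $d-1$ coordinates, since $c\le\lambda$.

Finally, $H_\tau$ is specified by the parameter of $\phi$, the permutation, the center of $Q$, the number $\tau$, and either (3) within $Q$ or the equation $h=\tau$. Retain those data that define a continuous map into $[0,1]^d$. This is a first-order condition, so the resulting family $\mathcal H$ is definable. ∎

### B.3 Proof of Theorem 1

Let $a\in\{0,\dots,L-1\}$ be the largest index with $r_1+\dots+r_a<n$, and put $q=r_{a+2}+\dots+r_L$. If $a=L-1$, then $q=0$. Otherwise $r_1+\dots+r_{a+1}\ge n$, and the profile does not split. In both cases $q<m$.

*Step 1: a curve with constant early messages.* We claim that there are $c>0$ and a definable family of continuous curves $\Gamma:[0,1]\to[0,1]^n$, all satisfying
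$$\|\Gamma(y)-\Gamma(y')\|_\infty\ge c|y-y'|,\tag{4}$$
with the following property. For every network with profile $\mathbf r$ and every Borel set $\Omega\subset[0,1]^n$, some curve in the family satisfies
$$t_1,\dots,t_a\text{ are constant on }\Gamma,\qquad\operatorname{vol}\Gamma^{-1}(\Omega)\le c^{-1}\operatorname{vol}\Omega .\tag{5}$$

List the scalar components of $t_1,\dots,t_a$ in order, and pad the list with zero functions to length $n-1$. Let $\Gamma_0$ be the identity. Suppose $\Gamma_j:[0,1]^{n-j}\to[0,1]^n$ has been chosen from a fixed definable family, with the first $j$ functions constant on its image.

The next function is zero or a component of some $t_l$ for which $t_{<l}$ is constant on that image. By (2), its composition with $\Gamma_j$ is determined by $\omega$, the parameter of $\Gamma_j$, and the constant vectors $t_{<l}$ and $g_l(t_{<l})$. It therefore belongs to a definable family independent of the network and its width.

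Apply Lemma 4 to this function and the set $\Gamma_j^{-1}(\Omega)$, and put $\Gamma_{j+1}=\Gamma_j\circ H$. After $n-1$ steps we obtain the claim, with $c$ the product of the constants.

*Step 2: a forbidden output at each point.* Put $\widetilde F=(F-P)/\epsilon$. On a curve as in (5), equation (2) expresses $t_{a+1}(\Gamma(y))$ in terms of $y$ and a finite-dimensional parameter $\theta$. This parameter consists of $\omega$, the parameter of the curve $\Gamma=\Gamma_\theta$, and the constants $t_{\le a}$ and $g_{a+1}(t_{\le a})$.

In (1), let the remaining messages $(t_{a+2},\dots,t_L)$ range over all of $\mathbb R^q$. Take the first $m$ coordinates of $\zeta_L$, subtract $P(\Gamma_\theta(y))$, and divide by $\epsilon$. This produces a definable family of sets $Z_{\theta,y}\subset\mathbb R^m$, defined for all values of $\theta$. For the value arising from the network,
$$\widetilde F(\Gamma_\theta(y))\in Z_{\theta,y}.$$

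Each $Z_{\theta,y}$ has measure zero by (O2). By Lemma 3(a), its complement in $[0,1]^m$ contains a cube of fixed side $4\eta>0$. Fix a finite ordered $\eta$-net $G\subset[0,1]^m$ for the maximum norm. Some element of $G$ is within $\eta$ of the center of that cube, and hence at distance at least $\eta$ from $Z_{\theta,y}$. Let $v(\theta,y)$ be the first element of $G$ at distance at least $\eta$ from $Z_{\theta,y}$. Then $v$ is definable, and
$$\|\widetilde F(\Gamma_\theta(y))-v(\theta,y)\|_\infty\ge\eta .\tag{6}$$

*Step 3: one target for all parameters.* We construct a step function $\chi:[0,1]^n\to G$ such that, for every $\theta$,
$$\operatorname{vol}\{y:\chi(\Gamma_\theta(y))=v(\theta,y)\}\ge\frac1{2|G|}.\tag{7}$$

For a positive integer $J$, cover $[0,1]^n$ by the disjoint cells
$$Q_{\mathbf k}=(c/J)(\mathbf k+[0,1)^n),\qquad\mathbf k\in\{0,\dots,\lfloor J/c\rfloor\}^n .$$
Give $\chi$ independent uniform values in $G$ on these cells. For $u\in[0,1)$, put $y_j=(j+u)/J$ for $0\le j<J$. By (4), the points $\Gamma_\theta(y_j)$ lie in distinct cells. For fixed $(\theta,u)$, Hoeffding's inequality therefore gives
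$$\Pr\Bigl[\#\{j:\chi(\Gamma_\theta(y_j))=v(\theta,y_j)\}<\frac J{2|G|}\Bigr]\le e^{-J/(2|G|^2)} .$$

This event depends on $(\theta,u)$ only through the pattern
$$\{(j,\mathbf k,v):\ \Gamma_\theta(y_j)\in Q_{\mathbf k},\ v=v(\theta,y_j)\}.$$
With real variables $(j,\mathbf k,v)$ and real parameters $(\theta,u,J)$, the same formula defines a single definable family. Each pattern is the intersection of a member of this family with the set of admissible triples, which has at most $J(J/c+1)^n|G|$ elements. By (O4), the number of patterns is bounded by a fixed polynomial in $J$.

For large $J$, a union bound gives a choice of $\chi$ for which none of these events occurs. Averaging over $u$ proves (7).

*Step 4: the error.* Take any $F\in\mathcal N(\mathbf r)$, and apply Step 1 to
$$\Omega=\{x:\|\widetilde F(x)-\chi(x)\|_\infty\ge\eta\}.$$
By (6) and (7), the resulting curve has $\operatorname{vol}\Gamma^{-1}(\Omega)\ge1/(2|G|)$. Then (5) gives $\operatorname{vol}\Omega\ge c/(2|G|)$, so
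$$\|F-(P+\epsilon\chi)\|_{L^1}\ge\frac{\epsilon\eta c}{2|G|}.$$
The right side does not depend on $F$. Choose a continuous $\chi':[0,1]^n\to[0,1]^m$ with $\|\chi'-\chi\|_{L^1}<\eta c/(4|G|)$. Then $f=P+\epsilon\chi'$ has the stated properties.

Polynomials are dense in $C$ and in $L^p$, and these norms dominate the $L^1$ norm on the unit cube. Every nonempty open set thus contains a function outside the closure of $\mathcal N(\mathbf r)$. ∎

### B.4 Proof of Theorem 2

Put $k=r_1+\dots+r_L$, so that $2k\le d-1$. Restrict to inputs $(0,u,v)$ with $u,v\in\mathbb R^d$, padded with a zero if necessary. Let $T(u,v)\in\mathbb R^k$ list all messages. The map
$$y\longmapsto\bigl(T(y,y)-T(-y,-y),\ T(y,-y)-T(-y,y)\bigr)$$
from $S^{d-1}$ to $\mathbb R^{2k}$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $y$.

We show by induction that every message is constant on the four inputs $(sy,s'y)$ with $s,s'\in\{\pm1\}$. Suppose this holds for $t_{<l}$. By (2), on these inputs $t_l$ is a sum of functions of single coordinates. Hence
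$$t_l(sy,s'y)=p_0+sp_1+s'p_2$$
for some vectors $p_0,p_1,p_2$. The choice of $y$ gives $p_1+p_2=0$ and $p_1-p_2=0$, so $t_l$ is constant too.

The output $F_1$ depends only on $x_1$ and the messages, so it takes one value on all four inputs. The target takes the values $ss'=\pm1$. The error is therefore at least one. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 2

(a) Choose vectors $c_l$ with $\rho'(c_{l,i})=(E_l)_{ii}$. As $h\to0$,
$$h^{-1}\bigl(\rho(c_l+hz)-\rho(c_l)\bigr)\longrightarrow E_lz\tag{8}$$
locally uniformly. Insert these maps between the $M_l$. The scalars and translations in (8) are absorbed into the adjacent stages without changing their DLoR form. Compositions of continuous maps preserve locally uniform convergence, which proves (a).

(b) Since $\mathcal B(\mathbf r)$ is closed, we may assume $\beta\ne0$. Put $G_l=E_l\cdots E_1$, $G_0=I$, and $D=\beta G_{L-1}$. Write $D^{-1}R=K_1+\dots+K_L$ with $\operatorname{rank}K_l\le r_l$. For all but finitely many $s$, the matrices
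$$P_l=I+s(K_1+\dots+K_l),\qquad0\le l\le L,$$
are invertible. Since $P_lP_{l-1}^{-1}=I+sK_lP_{l-1}^{-1}$, the matrix
$$M_l=G_{l-1}P_lP_{l-1}^{-1}G_{l-1}^{-1}$$
is DLoR with update rank at most $r_l$. The product telescopes:
$$(\beta M_L)E_{L-1}\cdots E_1M_1=\beta G_{L-1}P_L=D+sR .$$
Apply (a) and let $s\to1$. ∎

### C.2 Proof of Theorem 3

If $B'\in\mathcal B(\mathbf r')$ and $B''\in\mathcal B(\mathbf r'')$, then $B''\circ\rho\circ B'$ belongs to the class of the concatenated profile. So does $B''\circ B'$, by (8) at $c_0$ and a scalar rescaling.

Put $p=\lceil H/k\rceil$. After adding zero units, write
$$f(x)=d+\sum_{j=1}^kC_j\rho(A_jx+b_j),$$
with $p$ units in each group. Use the state $(x,y,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^p$, initially $(x,0,0)$. Let $\Psi_h(\xi)=(\xi-\rho(c_0))/(h\rho'(c_0))$ act coordinatewise, and define
$$\begin{aligned}
B'_j(x,y,w)&=(c_0\mathbf 1+hx,\ c_0\mathbf 1+hy,\ hw+A_jx+b_j),\\
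B''_j(x,y,w)&=(\Psi_h(x),\ \Psi_h(y)+C_jw,\ \Psi_h(w)).
\end{aligned}$$
For $j=k$, let $B''_k$ instead place $\Psi_h(y)+C_kw+d$ in the first $m$ coordinates and zero elsewhere.

The linear part of $B'_j$ is a scalar matrix plus a matrix of rank at most $n$. That of $B''_j$ is a scalar matrix, possibly zero, plus a matrix of rank at most $m$. Since $\mathbf r$ splits, Lemma 2(b) with $E_l=\rho'(c_0)I$ shows that $B''_j\circ\rho\circ B'_j\in\mathcal B(\mathbf r)$.

For $j<k$, the first two components of this map converge locally uniformly, as $h\to0$, to
$$(x,\ y+C_j\rho(A_jx+b_j)).$$
For $j=k$, its output converges to $y+C_k\rho(A_kx+b_k)+d$. These limits are continuous and do not involve $w$. Given a compact input set and $\epsilon>0$, there is therefore $\eta>0$ such that errors below $\eta$ in these components, in every round, give a final error below $\epsilon$.

Choose $h$ separately for rounds $1,\dots,k$, in that order. Once the earlier rounds are fixed, the states entering the next round form a compact set, so its error can be made smaller than $\eta$. By the first paragraph, the composition is a limit of networks with the required width and profile. ∎

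## Appendix D: Proofs for Section 5

**Proof of Theorem 4.** For continuous non-polynomial $\rho$, the maps $C\rho(Ax+b)+d$ are dense in $C(\mathcal K,\mathbb R^m)$ (Leshno et al., 1993). Theorem 3 with $k=1$ therefore shows that statement 1 implies statement 2. Statement 2 implies statement 3, and statement 3 implies statement 1 by Theorem 1.

A constant profile splits exactly when some $a$ satisfies $a\ge\lceil n/r\rceil$ and $L-a\ge\lceil m/r\rceil$. This gives the formula. ∎

## Appendix E: Proofs for Section 6

### E.1 Proof of Theorem 5

The upper bound follows from Lemma 2(a), since $\|x\|_2\le\sqrt n$ on the cube. For the lower bound, suppose a network of any width has uniform error at most $\epsilon$.

*Step 1: removing the width.* By Lemma 1, the following statement holds, with $\gamma_l,t_l\in\mathbb R^r$:
$$\begin{gathered}
\exists\omega\ \exists\gamma_1\forall t_1\cdots\exists\gamma_L\forall t_L\ \forall x\in[0,1]^n:\\
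\Bigl[\,\bigwedge_{l=1}^Lt_l=\bar V_l^T\zeta_{l-1}(x,t_{<l})+\gamma_l\Bigr]\ \Longrightarrow\ \|\zeta_L(x,t)-Wx\|_2\le\epsilon .
\end{gathered}\tag{9}$$
Indeed, take $\gamma_l=g_l(t_{<l})$. The premise then forces $t_1,\dots,t_L$ to be the actual messages at $x$.

Statement (9) is a first-order formula in $(W,\epsilon)$ that does not mention the width. Applying (O3) to its existential quantifiers, from the outside in, gives definable witnesses $\omega^*(W,\epsilon)$ and $g_l^*(W,\epsilon;t_{<l})$ wherever (9) holds.

Use these witnesses in (2) to define messages $t_l^*(x)$ recursively, and put $F^*(x)=\zeta_L(x,t^*(x))$. The maps $F^*$ form a single definable family, and $\|F^*(x)-Wx\|_2\le\epsilon$ on the cube. They need not be continuous. Lemma 3(b), applied to the coordinates of $F^*(x)-Wx$, gives
$$\int_{[0,1]^n}\|DF^*(x)-W\|_2\,dx\le C\epsilon,\tag{10}$$
where $C$ depends only on $\rho,n,r,L$.

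*Step 2: the Jacobian at a generic point.* Apply (O2) to the new states, preactivations and messages, and to the relevant rank and indicator functions. Near almost every $x$, the following hold:

- all states, preactivations and messages are $C^1$;
- each $Dt^*_{<l}$ has constant rank;
- each preactivation is constant or avoids the finitely many nondifferentiability points of $\rho$.

Fix such an $x$. Let $X_l$ and $T_l$ be the Jacobians of the state and the message at stage $l$. The function $g_l^*(t^*_{<l})$ is $C^1$ near $x$ by (2), and it is constant on the fibers of $t^*_{<l}$. By the constant rank theorem, its derivative vanishes on $\ker Dt^*_{<l}$. It therefore equals $\sum_{j<l}G_{lj}T_j$ for some matrices $G_{lj}$. We obtain
$$X_0=I,\qquad T_l=\bar V_l^TX_{l-1}+\sum_{j<l}G_{lj}T_j,\qquad X_l=\bar E_l(\alpha_lX_{l-1}+\bar U_lT_l).\tag{11}$$
Here $\bar E_L=I$, and the other $\bar E_l$ are slope matrices. For a locally constant preactivation, any element of $\mathcal S$ serves as its slope.

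*Step 3: realizing the Jacobian.* Suppose first that every $\alpha_l$ is nonzero. Add $L-1$ groups of $r$ coordinates, initially zero, and give them a fixed slope $s_0\in\mathcal S\setminus\{0\}$. Extend $\bar U_l$ by $I_r$ on group $l$, when $l<L$, and by zero on the other groups.

On entering stage $l>j$, group $j$ then holds $\lambda_{lj}T_j$, where
$$\lambda_{lj}=s_0^{\,l-j}\alpha_{j+1}\cdots\alpha_{l-1}\ne0 .$$
Extend $\bar V_l^T$ by $G_{lj}/\lambda_{lj}$ on each group $j<l$, and by zero on the others. The resulting linear network follows (11), so $X_L\in\mathcal J_L$.

Recursion (11) is continuous in the $\alpha_l$. Hence, in general, $DF^*(x)=X_L\in\overline{\mathcal J_L}$ almost everywhere. By (10), $\operatorname{dist}(W,\mathcal J_L)\le C\epsilon$. Letting $\epsilon$ decrease to $e_L(W)$ completes the proof. ∎

### E.2 Proof of Theorem 6

**Lemma 5 (Closure of Diagonal plus Low-Rank Matrices).** *A matrix $W$ is a limit of matrices $D+R$, with $D$ diagonal and $\operatorname{rank}R\le k$, if and only if $\mu(W)\le k$. If each $D$ must satisfy $D\succeq0$ or $D\preceq0$, the criterion is $\mu_+(W)\le k$.*

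*Proof.* We may assume $k<n$. Suppose $W_j=D_j+R_j\to W$. Put $A_j=(I+D_j^2)^{-1/2}$ and $B_j=A_jD_j$. Then $A_j^2+B_j^2=I$, and $A_jW_j-B_j=A_jR_j$ has rank at most $k$. A convergent subsequence gives $\operatorname{rank}(AW-B)\le k$. The sign constraint also passes to the limit.

Conversely, suppose $(AW-B)P=0$, where $P$ has $n-k$ independent columns. Put $Q=WP$. The rows of $P$ and $Q$ satisfy $a_iq_i=b_ip_i$, where $a_i,b_i$ are the diagonal entries of $A,B$.

If $a_i\ne0$, keep $p_i$ and set $d_i=b_i/a_i$. If $a_i=0$, then $p_i=0$; replace this row by $\epsilon q_i$ and set $d_i=1/\epsilon$. We obtain $P_\epsilon\to P$ and a diagonal $D_\epsilon$ with $D_\epsilon P_\epsilon=Q$. Under the sign constraint, choose the sign of $\epsilon$ so that $D_\epsilon$ is semidefinite. For small $\epsilon\ne0$, define
$$W_\epsilon=W+(Q-WP_\epsilon)(P_\epsilon^TP_\epsilon)^{-1}P_\epsilon^T .$$
Then $W_\epsilon\to W$ and $(W_\epsilon-D_\epsilon)P_\epsilon=0$. Thus $\operatorname{rank}(W_\epsilon-D_\epsilon)\le k$. ∎

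*Proof of Theorem 6.* In a product $M_LE_{L-1}\cdots E_1M_1$, replace the $M_l$ by $\alpha_lI$ one at a time. Each replacement changes the product by a matrix of rank at most $r$. Every member of $\mathcal J_L$ therefore has the form $D+R$, with $D$ diagonal and $\operatorname{rank}R\le Lr$. If $\rho$ is monotone, $D$ is semidefinite. Theorem 5 and Lemma 5 give both necessary conditions.

Now let $L\ge2$. In case (a), every invertible diagonal $D$ has the form $\beta E_{L-1}\cdots E_1$: take $E_1$ to be a small multiple of $D$ and the other slope matrices to be nonzero scalars. In case (b), the same holds for every definite diagonal $D$. Lemma 2(b) at width $n$, followed by limits and Lemma 5, proves sufficiency.

At depth one, a network is affine with linear part $\alpha I_n+R$, where $\operatorname{rank}R\le r$. These matrices form a closed set. Indeed, $r<n$ makes $\alpha$ an eigenvalue, so $\alpha$ stays bounded along any convergent sequence. The hypothesis on $W$ therefore excludes depth one. ∎

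### E.3 Proof of Proposition 1

In (a) and (b), the matrix has a nonzero real eigenvalue and all its eigenvalues are simple, so $\kappa=n-1$.

(a) Take $A=(I+W^2)^{-1/2}$ and $B=AW$.

(b) Write $(Wx)_i=x_{i-1}$, with indices modulo $n$. Row $i$ of $AW-B$ is $a_ie_{i-1}^T-b_ie_i^T$, which is nonzero. The even rows have disjoint supports, so the rank is at least $n/2$. Choose $(a_i,b_i)=(0,1)$ for even $i$ and $(1,0)$ for odd $i$. Then $AB=0$, and all rows are supported on the even coordinates. Hence $\mu=\mu_+=n/2$.

For ReLU we have $\mathcal S=\{0,1\}$. At width $n+1$, use for $j=n/2,\dots,1$, in this order, the weight and slope matrices
$$I+(e_{2j}-\epsilon e_{2j+1})(\epsilon e_{2j-1}-e_{2j})^T,\qquad I-e_{2j-1}e_{2j-1}^T .$$
Before this step, coordinates $2j-1,2j,2j+1$ hold $(x_{2j-1},x_{2j},0)$. After it, they hold
$$(0,\ \epsilon x_{2j-1},\ \epsilon x_{2j}-\epsilon^2x_{2j-1}).$$
The final weight $\epsilon^{-1}(I+e_1e_{n+1}^T)$ produces $Wx+O(\epsilon\|x\|_2)$ in the first $n$ coordinates. Apply Lemma 2(a) and let $\epsilon\to0$.

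(c) For any $W$, choose $a_1W_{11}=b_1$, and $(a_i,b_i)=(0,1)$ for $i>1$. Then $AB$ is semidefinite and $(AW-B)e_1=0$. Thus $\mu_+(W)\le n-1$.

Now let $W_{ij}=\operatorname{sign}(j-i)$, let $A,B$ be admissible for $\mu_+$, and let $x\in\ker(AW-B)$. If $a_i=0$, then $x_i=0$. Since $W$ is skew-symmetric,
$$0=x^TWx=\sum_{a_i\ne0}(b_i/a_i)x_i^2 .$$
The coefficients have a common sign. Hence $x$ is supported on $Z=\{i:b_i=0\}$, and $(Wx)_i=0$ for $i\in Z$. Subtracting the equations for consecutive elements $i<i'$ of $Z$ gives $x_i+x_{i'}=0$. The kernel therefore has dimension at most one, so $\mu_+(W)\ge n-1$. ∎
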